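# The Complexity of Designing One Tax for a Markov Decision Process

Claude

*Autonomous unpublished manuscript*

## Abstract

A designer who taxes an agent in a Markov decision process (MDP) faces a bilevel program. The usual approach regularizes the agent's policy with entropy of weight $1/\epsilon$ and follows the gradient, which need not reach the best design. We determine the cost of reaching it when the design is one tax rate and the designer's objective is a total reward. For an $H$-stage MDP, let $K=|\mathcal S|^{\log_2H}$ if the transitions are deterministic and $K=(|\mathcal S||\mathcal A|)^H$ in general. A bisection algorithm approximates the global optimum in time $\min\{\sqrt\epsilon,K\}$, up to polynomial factors, with no convexity assumption. Our main result is that, under the Strong Exponential Time Hypothesis, neither exponent can be reduced by a constant factor. With unbounded horizon the problem is NP-hard for stochastic transitions. For deterministic transitions it requires quasi-polynomial time under the Exponential Time Hypothesis (ETH). These last two bounds also hold for exactly maximizing the tax revenue from an unregularized agent. As a consequence, under ETH, optimal linear contracts for matching-based rewards cannot be computed in polynomial time. This answers a question of Dütting, Feldman and Gal-Tzur.

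## 1. Introduction

An agent that plans in a Markov decision process ignores the costs it imposes on others. A regulator can respond by changing the model in which the agent plans. Chen et al. (2022) formulated this task as a bilevel program and smoothed the agent's response with an entropy term of weight $1/\epsilon$. They proved that a gradient method reaches the optimum when the designer's loss is convex. For the nonconvex case they proposed raising $\epsilon$ gradually, in the hope of avoiding local optima.

Consider the smallest version of their motivating example. A manufacturer chooses a production plan, and the government charges a single rate $\theta$ per unit of emissions. The model is known, and the manufacturer's response to any rate is easy to compute. The government only has to pick one number. This leads to the question we study: *how much computation does it take to find the best tax rate, and how much of it does regularization save?*

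We answer with matching upper and lower bounds, the latter under standard complexity hypotheses. For a total-reward objective the cost is the smaller of two quantities. One is $\sqrt\epsilon$, which depends only on the agent's rationality. The other is the number of plans through which a fully rational agent can pass as the rate varies. Its exponent grows like $\log_2H$ for deterministic transitions and like $H$ for stochastic ones. Under the Strong Exponential Time Hypothesis (SETH), no schedule for $\epsilon$, and no other method, improves these exponents.

The algorithm is simple, and the main work lies in the lower bounds. We construct a deterministic MDP with $2^m$ stages whose optimal cost, as a function of a rescaled rate $u$, is *exactly* the squared distance from $u$ to the nearest integer. For fixed $m$ this holds over a range of order $|\mathcal S|^m$. The optimal plan spells out the digits of $u$, so a single rate can encode a truth assignment.

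Exact control of the whole curve also lets us treat revenue. Revenue depends on the slope of the agent's value function, so one uncontrolled interval could contain the maximizer. Our revenue curve has superpolynomially many peaks of almost equal height, and we raise those that encode satisfying assignments. The same construction applies to linear contracts for matchings.

### 1.1. Related work

Bilevel reinforcement learning has developed quickly since Chen et al. (2022); see, for example, Shen et al. (2024) and Thoma et al. (2024). Without convexity, the guarantees there concern stationary points. Reward design with many separate bonuses is NP-hard (Ben-Porat et al., 2024).

The closest hardness results with one leader variable are the following. Sugishita & Carvalho (2025) prove NP-completeness of bilevel linear programming and of pricing when the follower solves a general linear program. We share their idea of encoding an assignment in the digits of the leader's variable, and our NP-hardness result is an analogue of theirs for MDPs. Klimm et al. (2026) prove NP-hardness of linear contracts with quadratic costs on polymatroids. Neither result covers followers who solve shortest path or matching problems, or gives the dependence on the horizon or on $\epsilon$.

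Dütting et al. (2024) showed that matching-based rewards can have superpolynomially many critical contracts, and asked whether finding the best one is hard. The question is recalled by Klimm et al. (2026). Equal-revenue instances were used for query lower bounds in contract design by Dütting et al. (2026).

Parametric shortest paths on $n$ vertices have at most $n^{\log_2 n+O(1)}$ breakpoints (Gusfield, 1980) and can have $n^{\Omega(\log n)}$ (Carstensen, 1983; Mulmuley & Shah, 2001; Gajjar & Radhakrishnan, 2019). From this line of work we take the ideas of sharing one subgraph among many entry vertices and of reversing subgraphs. The recursion in the last two papers uses three copies per level and prescribes the shortest path on separated intervals. Ours uses two copies, which gives the exponent $\log_2H$, and it prescribes the entire cost curve.

Our stochastic gadget adapts the sawtooth approximation of the square function (Yarotsky, 2017; Beach et al., 2022). The bisection rule is a relative of the sandwich algorithm for convex functions (Rote, 1992).

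### 1.2. Notation

We write $L$ for the bit length of an instance, with all numbers rational and given in binary. We write $\operatorname{dist}(u,Z)$ for the distance from $u$ to a set $Z\subseteq\mathbb R$. Constants in $O_m(\cdot)$ may depend on $m$.

## 2. Background

### 2.1. Markov Decision Process

An MDP has a finite state space $\mathcal S$, at most $|\mathcal A|$ actions at each state, a kernel $P$, an initial state $s_0$ and a discount factor $\gamma\in(0,1)$. Put $\Gamma=1/(1-\gamma)$. Policies may be randomized and may depend on the history.

Each state-action pair carries a profit $r\in[-1,1]$, an emission $e\in[0,1]$ and a designer's reward $r_u\in[-1,1]$. Their expected discounted totals under $\pi$ are $R(\pi)$, $E(\pi)$ and $U(\pi)$. At rate $\theta\in[0,1]$ the agent's value is
$$V(\theta)=\max_\pi\; R(\pi)-\theta E(\pi),$$
and $\Pi^*(\theta)$ is the set of maximizers. The function $V$ is convex and piecewise linear. Let $B$ be its number of pieces.

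An MDP is *$H$-stage* if its states lie in layers $0,\dots,H$, layer $0$ is $\{s_0\}$, and layer $H$ is one absorbing state with one action and zero rewards. Every other action leads to the next layer. We consider two classes of such MDPs and put
$$K=|\mathcal S|^{\log_2H}\quad\text{(deterministic class)},\qquad K=(|\mathcal S||\mathcal A|)^H\quad\text{(stochastic class)}.$$

### 2.2. Regularized Markov Decision Process

Let $\epsilon\ge1$, and let $\mathcal H(\pi)$ be the expected discounted total entropy of the action distributions. The regularized agent maximizes
$$J_\theta(\pi)=R(\pi)-\theta E(\pi)+\epsilon^{-1}\mathcal H(\pi).$$
Let $\pi_\theta$ be the optimal softmax policy and $V_\epsilon(\theta)$ the optimal value (Geist et al., 2019). Then $0\le V_\epsilon-V\le\Gamma\ln|\mathcal A|/\epsilon$. The quantity $\epsilon^{-1}\ln\pi_\theta$ is the soft advantage. Summing it along a trajectory gives, for every stationary $\pi$,
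$$V_\epsilon(\theta)-J_\theta(\pi)=\epsilon^{-1}\,\mathbb E_\pi\sum_{t\ge0}\gamma^t\,\mathrm{KL}\big(\pi(\cdot|s_t)\,\|\,\pi_\theta(\cdot|s_t)\big).\tag{1}$$

### 2.3. Complexity Hypotheses

ETH states that, for some $c>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{c\nu})$. SETH states that for every $\eta>0$ there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\eta)\nu})$ (Impagliazzo & Paturi, 2001).

We use the sparsification lemma of Impagliazzo et al. (2001). For every $k$ and $\eta>0$, a $k$-CNF formula on $\nu$ variables can be written as a disjunction of at most $2^{\eta\nu}$ $k$-CNF formulas with $O_{k,\eta}(\nu)$ clauses each, in time $2^{\eta\nu}\operatorname{poly}(\nu)$.

## 3. Problem Formulation

We study the original and regularized design problems of Chen et al. (2022) with one tax rate, together with revenue maximization:
$$\begin{aligned}
\text{OMD}:&\quad \max_{\theta\in[0,1]}\ \max_{\pi\in\Pi^*(\theta)}U(\pi),\\
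\text{RMD}:&\quad \max_{\theta\in[0,1]}\ U(\pi_\theta),\\
\text{REV}:&\quad \max_{\theta\in[0,1]}\ \max_{\pi\in\Pi^*(\theta)}\theta E(\pi).
\end{aligned}$$
To *$\delta$-solve* a problem is to return its optimal value within additive error $\delta\in(0,1)$. Ties in OMD and REV are broken in the designer's favor, but our lower bounds hold for every tie-breaking rule.

**Theorem 3.1** (Upper bounds). *RMD can be $\delta$-solved, and a $\delta$-optimal rate found, in time*
$$\min\{\sqrt\epsilon,B\}\cdot\operatorname{poly}(L,\Gamma,1/\delta).$$
*OMD and REV can be solved exactly in time $B\cdot\operatorname{poly}(L)$. In both $H$-stage classes, $B\le K\cdot\operatorname{poly}(L)$. For every deterministic MDP, $B\le L^{O(\log L)}$.*

*Proof.* See §A.3. □

The next two theorems are our main results.

**Theorem 3.2** (Optimality of the exponents). *Assume SETH, and fix either $H$-stage class. For no constants $\eta,c>0$ and no function $f$ can RMD be $\delta$-solved on that class in time*
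$$f(H)\cdot\max\{\sqrt\epsilon,K\}^{1-\eta}\cdot(L\Gamma/\delta)^c.$$
*The same holds for OMD with $K$ in place of the maximum. In the deterministic class these statements hold even for $\delta=1/5$, and REV cannot be solved exactly in time $f(H)K^{1-\eta}L^c$.*

**Theorem 3.3** (Unbounded horizon). *Consider $1/5$-solving OMD, $1/5$-solving RMD with $\epsilon$ given in binary, or solving REV exactly.*

1. *Each of these tasks is NP-hard for stochastic transitions.*
2. *Under ETH there is a $c>0$ such that none of them can be done in time $L^{c\log L}$ for deterministic transitions.*

*Both statements hold on $H$-stage instances with $\Gamma=2H$.*

*Proof of Theorems 3.2 and 3.3.* See §A.8. □

The maximum in Theorem 3.2 means that the two terms of Theorem 3.1 are tight on the same instances. The theorem concerns the leading constant of the exponent as $H$ grows, since $c$ does not depend on $H$. Theorem 3.3(2) is matched by Theorem 3.1. The lower bounds for REV concern exact optimization only.

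## 4. Algorithm

We first give a method for any scalar design parameter, which may also change the transitions. We then specialize it to a tax.

### 4.1. General Framework for a Scalar Parameter

In this subsection $\theta\in[0,1]$ may enter the agent's reward, the kernel and $r_u\in[-1,1]$. Write $J_\theta(\pi)$ and $U_\theta(\pi)$ for the two objectives. Assume that for every stationary $\pi$:

- $\theta\mapsto U_\theta(\pi)$ is $\ell_0$-Lipschitz;
- $\partial_\theta J_\theta(\pi)$ is bounded by $\ell_1$ in absolute value and is $\ell_2$-Lipschitz in $\theta$.

Define
$$g(\theta)=\partial_\theta J_\theta(\pi)\big|_{\pi=\pi_\theta}+\ell_2\theta,\qquad \operatorname{area}[\theta,\theta']=(\theta'-\theta)\big(g(\theta')-g(\theta)\big).$$

**Lemma 4.1.** *The function $g$ is nondecreasing, and for $\theta<\theta'$,*
$$|U_\theta(\pi_\theta)-U_{\theta'}(\pi_{\theta'})|\le\ell_0(\theta'-\theta)+\sqrt{2\Gamma^3\epsilon\cdot\operatorname{area}[\theta,\theta']}.$$

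*Proof.* See §A.1. □

> **Algorithm 1** Global design by bisection
>
> 1. Set $\lambda=\delta^2/(32\Gamma^3\epsilon)$ and start with the interval $[0,1]$.
> 2. At each new endpoint $\theta$, solve the regularized MDP. Estimate $g(\theta)$ within $\lambda/8$ and $U_\theta(\pi_\theta)$ within $\delta/4$.
> 3. Bisect each interval whose estimated area exceeds $\lambda/2$, or whose length times $\ell_0$ exceeds $\delta/4$. Repeat steps 2 and 3 until no such interval remains.
> 4. Return the endpoint with the largest estimated objective, and that estimate.

**Proposition 4.2.** *Algorithm 1 returns a $\delta$-optimal parameter and the optimal value within $\delta$. The number of regularized MDPs that it solves is*
$$O\Big(1+\big(\ell_0+\sqrt{(\ell_1+\ell_2)\Gamma^3\epsilon}\big)/\delta\Big).$$

*Proof.* See §A.2. □

### 4.2. A Special Case: One Tax Rate

For a tax we may take $\ell_0=\ell_2=0$ and $\ell_1=\Gamma$, so $g(\theta)=-E(\pi_\theta)$. The algorithm then refines the grid only where emissions respond to the rate. It also adapts to $B$ without knowing it.

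**Proposition 4.3.** *For a tax, the number of regularized MDPs solved by Algorithm 1 is also*
$$O\Big(B\,\big(1+\Gamma^4\delta^{-2}\ln|\mathcal A|\big)\log(2\Gamma\epsilon/\delta)\Big).$$

*Proof.* See §A.2. □

## 5. Lower Bound Analysis

Throughout this section MDPs are layered and totals are undiscounted. Each action carries two *stage values* $x$ and $y$, with expected totals $x(\pi)$ and $y(\pi)$. At parameter $u\in\mathbb R$ the agent minimizes
$$C_\pi(u)=u^2-2u\,x(\pi)+y(\pi).$$
The term $u^2$ does not depend on the policy, so this is a linear tax after a change of variables. Define the *excess*
$$D_\pi(u)=C_\pi(u)-\operatorname{dist}(u,\mathbb Z)^2.$$

### 5.1. Reading a Word from the Rate

**Definition 5.1.** A *reader* of range $M\in\mathbb N$ is a layered MDP with stage values $|x|\le4M$ and $|y|\le8M^2$, labeled as follows. Each position of a binary word is assigned to one stage, and the actions at that stage are labeled with values for it. Some actions are marked as failing. A trajectory with no failing action *spells* the word given by its labels. We require:

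- **(R1)** Every policy has $x(\pi)\in[0,M]$. For each integer $X\in[0,M]$, some policy has $C_\pi(u)=(u-X)^2$ for all $u$.
- **(R2)** For each $u\in\mathbb R$ there is a word $\omega(u)$ such that every policy satisfies $D_\pi(u)\ge\frac12\mathbb P_\pi(\text{a word other than }\omega(u)\text{ is spelled})$.
- **(R3)** For each word $\omega$ there is an integer $X(\omega)\in[0,M]$ such that every policy satisfies $D_\pi(X(\omega))\ge\frac12\mathbb P_\pi(\omega\text{ is not spelled})$.

By (R1) and (R2), the optimal cost is exactly $\operatorname{dist}(u,\mathbb Z)^2$ on $[-\frac12,M+\frac12]$.

**Theorem 5.2** (Deterministic reader). *For all $m\ge1$ and $b\ge2$ there is a deterministic reader with $2^m$ stages, word length $mb+m(m-1)/2$, and range*
$$M=2^{m(b+5)+m(m-1)/2}-1.$$
*It has at most $2^{b+6m+5}$ states per layer and at most that many actions per state. Its numbers have $O(\log M)$ bits, and it can be built in time $2^{O(b+m)}$.*

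*Proof.* See §A.4. □

For fixed $H=2^m$ this gives $\Omega_H(|\mathcal S|^{\log_2H})$ equally spaced breakpoints.

The state is too small to hold the $m$ digits of $X$. It holds one register containing a sum of digits, and each digit is repeatedly added and removed. The costs make the unwanted contents of the register cancel, and they penalize inconsistent choices of a digit.

Random transitions allow a much shorter reader, because one probability can store many digits.

**Lemma 5.3** (Stochastic reader). *For all $m,b\ge1$ there is a reader with $m+1$ stages, word length $mb$ and range $M=2^{m(b+3)}$. It has at most two states per layer and at most $2^{b+3}$ actions per state. It can be built in time $\operatorname{poly}(m,2^b)$.*

*Proof.* See §A.5. □

### 5.2. From Readers to Hard Designs

Let $\varphi$ be a CNF formula in the bits of the word. Split its clauses into $q$ groups of at most $\kappa$ clauses. To *test* a group, run the reader while recording in the state which of its clauses are already satisfied and whether a failure has occurred. The test is passed if a word is spelled that satisfies the group.

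The *serial verifier* runs all $q$ tests in sequence, with $x$ and $y$ divided by $q$, and accepts if all are passed. It is deterministic if the reader is. The *random verifier* runs one uniformly chosen test and accepts if it is passed. In both, a last stage with a single action records the verdict.

If the reader has $H_0$ stages and $N_0$ states, the verifiers have $qH_0+1$ and $H_0+2$ stages respectively, and $O(q2^\kappa N_0)$ states. Let $A(\pi)$ be the acceptance probability.

**Lemma 5.4.** *Both verifiers satisfy (R1) and $D_\pi\ge0$. For every policy $\pi$:*

1. *If $\omega$ satisfies $\varphi$, then $A(\pi)\ge1-2qD_\pi(X(\omega))$ in the serial verifier, and $A(\pi)\ge1-2D_\pi(X(\omega))$ in the random one.*
2. *If $\varphi$ is unsatisfiable, then for all $u$, $A(\pi)\le2qD_\pi(u)$ in the serial verifier, and $A(\pi)\le1-1/q+2D_\pi(u)$ in the random one.*

*Proof.* See §A.6. □

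For revenue, put $\tau=1/(4q)$. The *revenue gadget* starts with a choice between two copies of the serial verifier. The first has cost $C_\pi(u)$. The second has cost $C_\pi(u-\frac12)-\tau A(\pi)$, which is again of the form $u^2-2ux+y$ for suitable stage values.

**Lemma 5.5.** *Let $W\ge M+1$ bound the absolute stage values of the revenue gadget, and let $0<h\le\tau/(100W^2)$. Put*
$$\psi(u,\pi)=(1-hu)\big(1+hx(\pi)\big),\qquad \psi_0=1+h(1+\tau)/4.$$

1. *If $\varphi$ is satisfiable, then at some $u\in[\frac18,M+1]$ every optimal policy has $\psi>\psi_0$.*
2. *If $\varphi$ is unsatisfiable, then at every $u\ge-\frac14$ every optimal policy has $\psi<\psi_0$.*

*Proof.* See §A.7. □

## 6. Extensions

### 6.1. Limits of ε-Adaptive Strategies

The strategy of Chen et al. (2022) runs gradient steps while increasing the regularization parameter toward a target $\epsilon$. Theorem 3.2 limits every schedule of this kind.

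**Corollary 6.1.** *Assume SETH and let $\eta>0$. No procedure with running time $\epsilon^{1/2-\eta}\operatorname{poly}(L,\Gamma)$ always returns a $1/10$-optimal rate for RMD, even for deterministic MDPs.*

*Proof.* Truncate the returned rate to $O(\log(2\Gamma\epsilon))$ bits. Since $\operatorname{area}[\theta,\theta']\le\Gamma(\theta'-\theta)$, Lemma 4.1 shows that the objective changes by at most $1/20$. Evaluating it within $1/20$ then $1/5$-solves RMD, contrary to Theorem 3.2. □

### 6.2. Linear Contracts for Matchings

In the matching-based model of Dütting et al. (2024), the agent's actions are the edges of a bipartite graph. Each edge has a nonnegative weight and a nonnegative cost. The reward $f(T)$ of an edge set $T$ is the largest weight of a matching inside $T$, and its cost $c(T)$ is additive. Given a share $\alpha\in[0,1]$, the agent maximizes $\alpha f(T)-c(T)$, and the principal receives $(1-\alpha)f(T)$. The agent's problem is solvable in polynomial time.

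**Theorem 6.2.** *Under ETH there is a $c_0>0$ such that an optimal linear contract for matching-based rewards cannot be computed in time $L^{c_0\log L}$.*

*Proof.* See §A.9. □

We do not determine whether this problem is NP-hard.

## A. Proofs of Main Results

### A.1. Proof of Lemma 4.1

Put $\pi=\pi_\theta$, $\pi'=\pi_{\theta'}$ and $\Delta=\theta'-\theta$. The two gaps $J_{\theta'}(\pi')-J_{\theta'}(\pi)$ and $J_\theta(\pi)-J_\theta(\pi')$ are nonnegative. Their sum is
$$[J_{\theta'}(\pi')-J_\theta(\pi')]-[J_{\theta'}(\pi)-J_\theta(\pi)].$$
Expand the first bracket at $\theta'$ and the second at $\theta$. Each remainder is at most $\ell_2\Delta^2/2$ in absolute value, so the sum is at most $\operatorname{area}[\theta,\theta']$. In particular $g$ is nondecreasing.

Now work in the model with parameter $\theta'$. The designer's action values are bounded by $\Gamma$. The performance difference lemma (Kakade & Langford, 2002) gives
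$$|U_{\theta'}(\pi)-U_{\theta'}(\pi')|\le\Gamma\,\mathbb E_\pi\sum_t\gamma^t\|\pi(\cdot|s_t)-\pi'(\cdot|s_t)\|_1.$$
By Cauchy–Schwarz, Pinsker's inequality and (1), the right side is at most $\Gamma\sqrt{2\Gamma\epsilon\cdot\operatorname{area}[\theta,\theta']}$. Finally, $|U_\theta(\pi)-U_{\theta'}(\pi)|\le\ell_0\Delta$. □

### A.2. Proofs of Propositions 4.2 and 4.3

**Correctness.** Estimated areas are accurate within $\lambda/4$. Every final interval therefore has area at most $\lambda$, and so does each of its subintervals, because $g$ is monotone. By Lemma 4.1, the objective at any point is within $\delta/2$ of its value at an endpoint. Evaluation errors add at most $\delta/2$.

**The general count.** The length rule causes $O(\ell_0/\delta)$ bisections. An interval bisected by the area rule has area greater than $\lambda/4$. The total increase of $g$ is at most $G=2\ell_1+\ell_2$. Hence at most $\min\{2^j,\,4G2^{-j}/\lambda\}$ intervals of length $2^{-j}$ are bisected by this rule. The sum over $j$ is $O(\sqrt{G/\lambda})$, which proves Proposition 4.2.

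**The count for a tax.** The same bound shows that bisections occur at only $O(\log(\Gamma/\lambda))$ lengths. Fix one length $\Delta$. At most $3(B+1)$ dyadic intervals of this length come within distance less than $\Delta$ of an endpoint of a piece of $V$. Every other one lies in $[a+\Delta,a'-\Delta]$ for some piece $[a,a']$.

On that piece, $V_\epsilon-V$ is convex with values in $[0,\zeta]$, where $\zeta=\Gamma\ln|\mathcal A|/\epsilon$. Its subgradients on $[a+\Delta,a'-\Delta]$ thus lie in $[-\zeta/\Delta,\zeta/\Delta]$. Since $g$ is a subgradient of $V_\epsilon$, it increases there by at most $2\zeta/\Delta$. The areas of these intervals sum to at most $2\zeta$, so at most $8\zeta/\lambda$ of them are bisected. Summing over pieces and lengths proves Proposition 4.3. □

### A.3. Proof of Theorem 3.1

Soft value iteration and policy evaluation produce the estimates in Algorithm 1 in time $\operatorname{poly}(L,\Gamma,\log(1/\delta))$. The bound for RMD follows from Propositions 4.2 and 4.3.

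The method of Eisner & Severance (1976) lists the pieces of $V$ using $O(B)$ exact solutions of the MDP, each a linear program of polynomial size. A policy that is optimal inside a piece is optimal on the whole closed piece. So OMD and REV attain their optima at endpoints of pieces. At each endpoint, keep only the agent's optimal actions and maximize $U$ or $E$ by another linear program.

It remains to bound $B$. For deterministic transitions we use Gusfield's argument. Let $W_j(s,s';\theta)$ be the best discounted reward of a walk of length $j$ from $s$ to $s'$. Then
$$W_{i+j}(s,s')=\max_{s''}\big[W_i(s,s'')+\gamma^iW_j(s'',s')\big].$$
A sum or maximum of convex piecewise linear functions has at most as many pieces as its arguments have in total. By induction, $W_j$ has at most $|\mathcal A|(2|\mathcal S|)^{\lceil\log_2j\rceil}$ pieces. For an $H$-stage MDP this gives $B\le2H|\mathcal S||\mathcal A|K$.

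In any deterministic MDP, some optimal trajectory is a path followed by a repeated cycle. Hence $V$ is the maximum of
$$W_i(s_0,s)+\gamma^iW_j(s,s)/(1-\gamma^j)$$
over $s\in\mathcal S$, $0\le i<|\mathcal S|$ and $1\le j\le|\mathcal S|$. This gives $B\le L^{O(\log L)}$.

For a stochastic $H$-stage MDP, take an interval on which all optimal values in layer $t+1$ are affine. Each value in layer $t$ has at most $|\mathcal A|$ pieces there, so their common refinement has at most $|\mathcal S||\mathcal A|$. Backward induction gives $B\le(|\mathcal S||\mathcal A|)^H$. □

### A.4. Proof of Theorem 5.2

**Digits.** For $1\le k\le m$ let $n_k=2^{b+5+m-k}$. Then $n_k\ge128$ and $n_{k-1}=2n_k$. A *level-$k$ digit* is a multiple of $32$ in $[0,n_k)$. A digit string $(a_1,\dots,a_k)$ has value
$$X=\sum_{i\le k}a_i\,n_{i+1}\cdots n_k.$$
Values of distinct strings differ by at least $32$.

**The graphs.** Call $(\alpha,\beta)$ *admissible at level $k$* if $|\alpha|\le10/n_k$ and $|\beta|\le1/n_k^2$. For each such pair we define a layered graph $G_k(\alpha,\beta)$. Its entries are the integers in $[0,n_k)$ and its exits are the integers in $[0,2n_k)$. Each arc carries a digit and a cost, which is a polynomial in $u$ of degree at most two.

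In $G_1(\alpha,\beta)$ there is an arc from entry $z$ to exit $z+a$ for each level-$1$ digit $a$. Its cost is
$$(u-a)^2+\alpha z(u-a)+\beta za.$$

For $k\ge2$ write $n=n_k$ and put
$$\alpha_1=\frac{4+2\alpha}{n},\qquad\alpha_2=-\frac4n,\qquad\beta_1=-\beta_2=\frac{2(\beta-\alpha)}{n^2}.$$
Since $|\beta-\alpha|\le11/n$, we have $|\alpha_i|\le5/n$ and $|\beta_i|\le22/n^3\le1/(2n)^2$. Both pairs are therefore admissible at level $k-1$.

Take $G_{k-1}(\alpha_1,\beta_1)$ and $G_{k-1}(\alpha_2,\beta_2)$, and in both replace every arc cost $c(u)$ by $\frac{n^2}2c(u/n)$. Reverse all arcs of the second graph. For each level-$k$ digit $a$, join exit $w$ of the first graph to exit $w+a$ of the second, whenever both exist. This *middle arc* has cost
$$a^2+(\beta-\alpha)wa.$$
The entries of $G_k$ are the entries $z<n$ of the first graph. Its exits are the $2n$ entries of the second.

A path of $G_k$ from $z$ to $z'$ thus has three parts:

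- a path $p_1$ of the first graph from $z$ to some $w$;
- a middle arc with digit $a$;
- the reverse of a path $p_2$ of the second graph from $z'$ to $w+a$.

It has $2^k-1$ arcs. By induction its cost has the form $u^2-2xu+y$.

**Consistent paths.** Every path of $G_1$ is *consistent*, with string $(a)$. A path of $G_k$ is consistent with string $(a_1,\dots,a_k)$ if its middle digit is $a_k$ and both $p_1$ and $p_2$ are consistent with string $(a_1,\dots,a_{k-1})$. We prove three claims by induction on $k$, for all admissible pairs.

**(a)** For each entry $z$ and each string, of value $X$, there is exactly one consistent path from $z$. It ends at $z+a_k$ and has cost
$$(u-X)^2+\alpha z(u-X)+\beta za_k.\tag{2}$$

**(b)** Every other path has cost at least $28$ for all real $u$.

**(c)** For any path from $z$, the number $\tilde x=x+\alpha z/2$ is a linear combination of the digits on its arcs. The coefficients are at least $1$ and depend only on the positions of the arcs.

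All three are immediate for $k=1$. Let $k\ge2$.

*Proof of (a).* Let $X'$ be the value of $(a_1,\dots,a_{k-1})$. Put $\rho=u-nX'$, $a=a_k$ and $a'=a_{k-1}$. The path $p_1$ ends at $z+a'$, so $p_2$ ends at $z+a'+a$. It must therefore start at $z+a$, which is a valid entry because $z+a<2n$. This gives existence and uniqueness. By (2) at level $k-1$, the three parts cost
$$\begin{aligned}
&\tfrac12\rho^2+(2+\alpha)z\rho+(\beta-\alpha)za',\\
&a^2+(\beta-\alpha)(z+a')a,\\
&\tfrac12\rho^2-2(z+a)\rho-(\beta-\alpha)(z+a)a'.
\end{aligned}$$
The terms containing $a'$ cancel. The sum is $(\rho-a)^2+\alpha z(\rho-a)+\beta za$, and $\rho-a=u-X$.

*Proof of (b).* At any level, admissibility shows that (2) is at least $t^2-10t-1$, where $t=|u-X|$. This is always at least $-26$, and it is at least $95$ when $t\ge16$.

Consider an inconsistent path and a real $u$. Either one of $p_1,p_2$ is inconsistent, or both are consistent with different strings. In the latter case one of the two values is at distance at least $16$ from $u/n$. In both cases, before scaling, one of $p_1,p_2$ costs at least $28$ at $u/n$ and the other costs at least $-26$. The middle arc costs at least $-(11/n)(4n)n=-44n$. The total is at least $n^2-44n\ge28$.

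*Proof of (c).* We have $x=\frac n2(x_1+x_2)$, where $x_1=\tilde x_1-\alpha_1z/2$ and $x_2=\tilde x_2-\alpha_2z'/2$. Substituting gives
$$\tilde x=\tfrac n2(\tilde x_1+\tilde x_2)+(z'-z).$$
Each arc adds or subtracts its digit from the vertex label, according to its position, and the middle arc adds it. So $z'-z$ is a signed sum of the digits. The middle digit gets coefficient $1$ and every other digit gets at least $n/2-1$.

**The reader.** Use $G_m(0,0)$ from entry $0$, deleting vertices that lie on no path to an exit. Its consistent paths cost $(u-X)^2$. By (c), every path has $0\le x\le X_{\max}$, the value of the string of largest digits.

A *shift* is a number $s=\sum_k s_k\,n_{k+1}\cdots n_m$ with all $s_k\in\{0,\dots,31\}$. Let $M=n_1\cdots n_m-1$. By mixed-radix expansion, the sums $X+s$ run through the integers of $[0,M]$ exactly once.

The first action of the reader chooses a shift $s$. It then enters its own copy of the graph, with $u$ replaced by $u-s$. All exits are merged into the terminal state. An arc with cost $\sigma u^2-2xu+y$ receives stage values $x$ and $y$. The coefficients $\sigma$ sum to $1$ along every path, so the cost of a path is $C_\pi(u)$.

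Choosing $s\ne0$ is a failing action. For each $k$, the first stage that carries a level-$k$ digit $a$ spells the $b+m-k$ bits of $a/32$. Words thus correspond bijectively to digit strings.

Property (R1) follows from (a) and (c). It suffices to check (R2) and (R3) on single paths and then average. Every path has nonnegative excess, since it costs either at least $28$ or $(u-X-s)^2$.

For (R2), let $\omega(u)$ correspond to a string whose value is nearest to $u$. A path that spells another word is either inconsistent or has $|u-X|\ge16$. For (R3), let $X(\omega)$ be the value of the string of $\omega$. A path that does not spell $\omega$ is either inconsistent or has $X+s\ne X(\omega)$. In all these cases the cost is at least $1$, so the excess is at least $3/4$.

**Size.** There are $32^m$ copies, each of width at most $2n_1$. Put $M_k=n_1\cdots n_k$. By induction, the arcs of $G_k$ satisfy $0\le\sigma\le1$, $|x|\le2M_k$ and $|y|\le2M_k^2$. After shifting, $|x|\le3M_m\le4M$ and $|y|\le7M_m^2\le8M^2$. All numbers are dyadic, and level $k$ adds $O(\log n_k)$ bits to their denominators. □

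### A.5. Proof of Lemma 5.3

Let $n=2^{b+3}$ and $M=n^m$. At stage $0$ the agent chooses $z_0\in\{0,1\}$, with stage value $y=z_0$.

At stage $k\in\{1,\dots,m\}$ the state is $z_{k-1}$. The agent chooses $a_k\in\{0,\dots,n\}$ with the same parity as $z_{k-1}$, and the stage value is $y=n^{2(k-1)}(a_k^2-z_{k-1})$. For $k<m$, the next state is $z_k=1$ with probability $a_k/n$, and $z_k=0$ otherwise. The only nonzero value of $x$ is $n^{m-1}a_m$, so $x(\pi)\in[0,M]$.

The actions in the window $\{8j+1,\dots,8j+4\}$ spell the $b$ bits of $j$. All other actions at stages $k\ge1$ fail.

For $u\in[0,M]$ define $t_m=u/n^{m-1}$, $d_k=\operatorname{dist}(t_k,2\mathbb Z)$ and $t_{k-1}=nd_k$. Then $t_k\in[0,n]$. Since $n$ is an integer, $d_1=\operatorname{dist}(u,2\mathbb Z)$. For every policy,
$$C_\pi(u)=\mathbb E(z_0-d_1)^2+\sum_{k=1}^mn^{2(k-1)}\,\mathbb E\big[(a_k-t_k)^2-(z_{k-1}-d_k)^2\big].\tag{3}$$
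To check this, put $c_k=n^{2(k-1)}(t_k^2-2t_k\mathbb Ea_k)$. For $k\ge2$ we have $\mathbb Ez_{k-1}=\mathbb Ea_{k-1}/n$, so the $k$th summand is the expected value of $y$ at stage $k$ plus $c_k-c_{k-1}$. The remaining two terms give the expected values of $y$ at stages $0$ and $1$ plus $c_1$. Finally, $c_m=u^2-2ux(\pi)$.

The minimum of $(z_0-d_1)^2$ over $z_0$ is $\operatorname{dist}(u,\mathbb Z)^2$. The number $|z_{k-1}-d_k|\le1$ is the distance from $t_k$ to the nearest available action. So each bracket in (3) is nonnegative, vanishes for that action, and is at least $3$ when $|a_k-t_k|\ge2$.

*(R1).* At an integer $X\in[0,M]$ the nearest choices give $C_\pi(X)=0$. We also have $C_\pi(u)=(u-x(\pi))^2+C_\pi(x(\pi))$, and $C_\pi(x(\pi))\ge0$ by (3). Hence $C_\pi(u)=(u-X)^2$.

*(R2).* At most one window is at distance less than $2$ from $t_k$. Let it determine the $k$th block of $\omega(u)$, choosing arbitrarily if there is none. Spelling another word makes some bracket at least $3$. For $u>M$, the bound $x(\pi)\le M$ gives $C_\pi(u)\ge C_\pi(M)+(u-M)^2$. So $D_\pi(u)\ge D_\pi(M)$, and we take $\omega(u)=\omega(M)$. The case $u<0$ is symmetric.

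*(R3).* Let $\omega$ have blocks $j_1,\dots,j_m$. Set $d_1=0$, $t_k=8j_k+2+d_k$ and $d_{k+1}=t_k/n$. These are the sequences defined above for $u=X(\omega):=n^{m-1}t_m$, which is an integer because $d_1=0$. Every action outside window $j_k$ is at distance at least $2$ from $t_k$. □

### A.6. Proof of Lemma 5.4

Conditioned on the history before a test, the agent's behavior during that test is a policy of the reader. In both verifiers $D_\pi=\frac1q\sum_jD_j$, where $D_j\ge0$ is the expected unscaled excess in test $j$, given that it is run. The total $x(\pi)$ is a similar average. Using the same reader policy in every test gives (R1).

If $\omega$ satisfies $\varphi$, then by (R3) test $j$ is failed with probability at most $2D_j(X(\omega))$. Summing or averaging over $j$ gives part 1.

If $\varphi$ is unsatisfiable, then $\omega(u)$ violates some group $j$. Passing that test requires spelling a different word. By (R2) this has probability at most $2D_j(u)\le2qD_\pi(u)$, which gives part 2. □

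### A.7. Proof of Lemma 5.5

Let $\Phi(u)$ be the optimal cost of the gadget. Every policy has $x(\pi)\in[0,M+\frac12]$. If $\pi$ is optimal at $u$, its cost function lies above $\Phi$ and touches it at $u$, where it has slope $2(u-x(\pi))$. Also,
$$\psi=1+h\big(x(\pi)-u\big)-h^2u\,x(\pi).\tag{4}$$

Suppose $\omega$ satisfies $\varphi$, and let $X=X(\omega)$. The verifier policy with cost $(u-X)^2$ is accepted with probability $1$ by Lemma 5.4. At $u=X+v$ with $v\in[0,\frac12]$, the two branches therefore have optimal costs $v^2$ and $(v-\frac12)^2-\tau$. The second is smaller exactly when $v>\frac14-\tau$.

Take $v=\frac14-\frac\tau2\ge\frac18$. Near this point $\Phi(u)=(u-X-\frac12)^2-\tau$, so every optimal policy has $x(\pi)=X+\frac12$. By (4),
$$\psi\ge1+h/4+h\tau/2-h^2W^2>\psi_0.$$

Suppose $\varphi$ is unsatisfiable. Lemma 5.4 gives $\tau A(\pi)\le D_\pi(u-\frac12)$ in the second branch. So that branch costs at least $\operatorname{dist}(u-\frac12,\mathbb Z)^2$, and by (R1) it attains this bound on $[0,M+1]$. Hence
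$$\Phi(u)=\operatorname{dist}(u,\tfrac12\mathbb Z)^2\qquad\text{for }u\in[-\tfrac14,M+\tfrac34].$$
The right derivative of this function is at least $-\frac12$. Every optimal policy thus has $x(\pi)-u\le\frac14$ for $u\in[-\frac14,M+\frac34)$. For larger $u$ the same bound follows from $x(\pi)\le M+\frac12$. By (4), $\psi\le1+h/4+h^2W^2<\psi_0$. □

### A.8. Proofs of Theorems 3.2 and 3.3

**Discounting.** For an $H$-stage MDP take $\gamma=1-1/(2H)$, so that $\gamma^t\ge\frac12$ for $t\le H$. We specify rewards of absolute value at most $\frac12$ and divide those at stage $t$ by $\gamma^t$. The discounted totals then equal the specified undiscounted ones.

**Instances of OMD and RMD.** On a verifier put $\Lambda=32M^2$ and
$$r=\frac{2Mx-y}{\Lambda},\qquad e=\frac{2Mx+8M^2}{\Lambda}.$$
Pay the designer $\frac12$ on acceptance, so that $U=A/2$. With $u=M(1-\theta)\in[0,M]$, the agent's total $R-\theta E$ equals $-C_\pi(u)/\Lambda$ plus a term independent of $\pi$.

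An optimal policy has $D_\pi(u)=0$. A regularized optimal policy loses at most $H\ln|\mathcal A|/\epsilon$ in unregularized value. It therefore has $D_\pi(u)\le1/(100q)$ if we set
$$\epsilon=100\,q\Lambda H\lceil\log_2|\mathcal A|\rceil.\tag{5}$$
Lemma 5.4 now bounds the optimal values of both OMD and RMD as follows.

| Verifier | $\varphi$ satisfiable | $\varphi$ unsatisfiable |
|---|---|---|
| serial | $\ge0.49$ | $\le0.01$ |
| random | $\ge0.5-0.01/q$ | $\le0.5-0.49/q$ |

So $\delta$-solving decides $\varphi$, with $\delta=1/5$ for the serial verifier and $\delta=1/(5q)$ for the random one.

**Instances of REV.** On the revenue gadget take $h=\tau/(100HW^2)$ and
$$r=\tfrac14\big(hx-\tfrac12h^2y\big),\qquad e=\tfrac14\big(\tfrac1H+hx\big).$$
Write $\theta=1-hu$, so that $\theta\in[0,1]$ corresponds to $u\in[0,1/h]$. Then
$$4(R-\theta E)=-1+hu+\tfrac12h^2\big(u^2-C_\pi(u)\big),\qquad 4\theta E=\psi(u,\pi).$$
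By Lemma 5.5, the optimal revenue exceeds $\psi_0/4$ exactly when $\varphi$ is satisfiable.

**Proof of Theorem 3.3.** Let $\varphi$ be a 3-CNF formula on $\nu$ variables. Take $\kappa=1$, so $q=O(\nu^3)$, and use the serial verifier or the revenue gadget.

The stochastic reader with $b=1$ and $m=\nu$ gives instances of polynomial size, including the binary encoding of (5). This proves part 1.

The deterministic reader with $b=2$ and $m=\lceil\sqrt{2\nu}\rceil$ has word length at least $\nu$. The instances have $L=2^{O(\sqrt\nu)}$ and can be built in that time. An algorithm with running time $L^{c\log L}$ would solve 3-SAT in time $2^{O(c\nu)+o(\nu)}$. For small $c$ this contradicts ETH.

**Proof of Theorem 3.2.** Suppose that one of the excluded algorithms exists. We may assume $\eta<1$. Fix $k$. By sparsification, a $k$-SAT instance on $\nu$ variables reduces to $2^{\eta\nu/4}$ formulas with at most $c_1\nu$ clauses each, where $c_1=c_1(k,\eta)$ is an integer.

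Let $m$ be a large constant, and set
$$b=\lceil\nu/m\rceil,\qquad\kappa=\lceil b/m\rceil,\qquad q=c_1m^2.$$
The clauses fit into $q$ groups of size at most $\kappa$. In the deterministic class, use Theorem 5.2 with the serial verifier or the revenue gadget. In the stochastic class, use Lemma 5.3 with the random verifier.

In both cases $H$, $\Gamma$ and $1/\delta$ are bounded independently of $\nu$. Moreover $M=O_m(2^\nu)$, so (5) gives $\sqrt\epsilon=O_m(2^\nu\sqrt\nu)$. The length $L$ and the construction time are $O_m(2^{c_2b})$ for an absolute constant $c_2$.

In the deterministic case, $|\mathcal S|=O_m(2^{b+\kappa})$ and $\log_2H\le m+\log_2q+1$. In the stochastic case, $|\mathcal S||\mathcal A|=O_m(2^{b+\kappa})$ and $H=m+3$. Thus in both,
$$\log_2K\le\nu\Big(1+\frac1m\Big)\Big(1+\frac{\log_2q+3}{m}\Big)+O_m(1).$$
Choose $m$ so large that $\max\{\sqrt\epsilon,K\}=O(2^{(1+\eta/4)\nu})$, and that $L^c$ and the construction time are $O(2^{\eta\nu/4})$. Each sparse formula is then decided in time $O(2^{(1-\eta/2)\nu})$.

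Hence $k$-SAT is solved in time $2^{(1-\eta/4)\nu}\operatorname{poly}(\nu)$ for every $k$, which contradicts SETH. □

### A.9. Proof of Theorem 6.2

Take the deterministic revenue gadget used for Theorem 3.3(2). Remove the terminal loop, and subdivide arcs so that none are parallel, giving zero stage values to the added arcs. This is an acyclic graph with source $s$, sink $t$ and $p+1=2^{O(\sqrt\nu)}$ vertices.

Form a bipartite graph with a left copy of each vertex except $t$ and a right copy of each vertex except $s$. An arc $v\to w$ gives an edge from the left $v$ to the right $w$ with the same $x$ and $y$. The two copies of each internal vertex are joined by an edge with $x=y=0$. Since the graph is acyclic, perfect matchings correspond to $s$–$t$ paths, with the same totals. Each has $p$ edges.

Put $h=\tau/(100p^2W^2)$. Give edge $i$ the weight and cost
$$f_i=\frac1p+hx_i,\qquad c_i=\frac{f_i}2+\frac{h^2y_i}4.$$
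Both are positive, so every best response is a matching. Write $\alpha=(1+hu)/2$ with $|u|\le1/h$. The agent's utility from edge $i$ is
$$\frac{hu}{2p}+\frac{h^2}4(2ux_i-y_i).$$
When $|u|\ge\frac18$, the second term has absolute value at most $\frac52h^2|u|W\le h|u|/(40p^2)$. There are three cases.

- If $u\le-\frac18$, every edge has negative utility, so the principal receives $0$.
- If $u\ge\frac18$, every perfect matching is better for the agent than every smaller matching.
- If $|u|<\frac18$, a matching that is not perfect gives the principal at most $\frac12(1+h/8)(1-1/p+hpW)<\frac12$.

A best response that is a perfect matching corresponds to an optimal path $\pi$ of the gadget at $u$. It gives the principal $\psi(u,\pi)/2$. By Lemma 5.5, the principal's optimal utility exceeds $\psi_0/2$ exactly when $\varphi$ is satisfiable. If rewards must be probabilities, halve all weights and costs and the threshold.

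The utility of a given contract is computable in polynomial time, and the instance has length $2^{O(\sqrt\nu)}$. An algorithm with running time $L^{c_0\log L}$ for small enough $c_0$ would therefore contradict ETH. □
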